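# Tracking Fading MIMO Multiple Access Channels by Riemannian Gradient Ascent: A Many-User Zero–One Law under Gauss–Markov Fading

Claude

*Autonomous unpublished manuscript*

***Abstract*—Riemannian gradient ascent has been proposed as a way of following the optimum transmit covariances of a fading MIMO multiple access channel. We determine which geometries can do so, within a class of continuous-time flows that contains the matrix replicator dynamics, the affine-invariant flow, matrix exponential learning and the flows of all monotone metrics. The answer depends on one number $c\ge0$, the rate at which the metric lets a nearly rank-one beam turn. For $K$ equal-power multi-antenna users with i.i.d. Gauss–Markov Rayleigh fading, we prove a zero–one law. If $c>0$, as for the Bures metric, the long-run sum rate approaches the mean instantaneous sum capacity as $K$ and the update speed grow. If $c=0$, as for the three methods named above, the long-run gain over uniform power allocation vanishes as $K\to\infty$ at every fixed speed. From almost every initial state, it also vanishes at all speeds $o(K)$, and at arbitrary speeds if the feedback rate is $o(K)$. Finally, for every fixed $K$ and every continuous ergodic fading process with i.i.d. Rayleigh marginals, including Jakes' model, $c=0$ leaves a gap to capacity that no speed can close.**

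***Index Terms*—MIMO; multiple access channel; fading; tracking; Riemannian gradient flows; invariant measures.**

## I. Introduction

Distributed covariance optimization is useful in a wireless network only if it keeps up with the channel. With this in mind, Mertikopoulos and Moustakas [1] proposed to ascend the sum rate of a MIMO multiple access channel (MAC) in a metric that is singular at the boundary of the semidefinite cone. Their simulations show fast convergence for up to 100 users on static channels, and close tracking of capacity for three users under Jakes fading. They leave the best choice of geometry as an open problem.

Later guarantees for this family of methods use a weaker benchmark. Matrix exponential learning [2] has no regret against the best *fixed* profile [3], and it optimizes the ergodic rate under fast fading [4]. Policies that exploit instantaneous channel knowledge have been obtained by other means, without gradient flows [5]. The flows of [1] have also been studied in static quantum games [6]. In online learning, regularized leaders are known not to beat the best fixed action on linear losses [7], and tracking is usually obtained by adding a mixing step [8]. To our knowledge, it has remained open whether geometry alone can provide tracking.

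We answer this question for a class of spectral metrics, in a MAC with equal powers and i.i.d. Rayleigh fading. With many users, adapting to the channel yields a beamforming gain (cf. [9]), which tends to a positive constant. Under Gauss–Markov fading, the part of this gain that a flow retains is decided by its *boundary mobility* $c$.

- If $c>0$, the flow retains the whole gain as the number of users $K$ and its speed tend to infinity, in any relation to each other (Theorem 1).
- If $c=0$, it retains a vanishing fraction at all speeds $o(K)$, from almost every initial state (Theorem 1). If the receiver's broadcast has rate $o(K)$, the speed is unrestricted (Theorem 2).

Both geometries of [1], and that of [2], have $c=0$. We also show that such geometries stay a speed-independent distance below capacity for every fixed $K$ and every continuous ergodic fading process (Theorem 3).

The main tool for $c=0$ is a volume that the flow preserves under every externally given gradient signal. Such volumes are known for the classical replicator dynamics [12] and for matrix exponential learning [13]. We show that one exists for every metric in our class, Hessian or not, and that it grows subexponentially when $c=0$. The principle that following a random signal requires dissipation comes from statistical physics [14], and we implement it with a Feynman–Kac bound in the style of [15]. For $c>0$, we show that the fading itself drives beams away from unstable directions, in the spirit of [16].

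## II. System Model

Consider $K$ users with $m\ge2$ antennas each, and a receiver with $n\ge1$ antennas and noise variance $\sigma^2>0$. User $k$ has channel $H_k\in\mathbb C^{n\times m}$ and covariance $Q_k\succeq0$ with $\operatorname{tr}Q_k=1$. The sum rate is

$$\Phi=n\log\frac K{\sigma^2}+\log\det w,\qquad w=\frac1K\Big(\sigma^2I+\sum_kH_kQ_kH_k^\dagger\Big).\tag{1}$$

The receiver broadcasts $S=w^{-1}$, from which user $k$ computes

$$V_k=H_k^\dagger SH_k=K\,\nabla_{Q_k}\Phi .\tag{2}$$

The factor $K$ keeps $V_k$ of order one. We use the Frobenius inner product and norm, and $X^\circ$ denotes the traceless part of $X$.

The process $H(t)=(H_1(t),\dots,H_K(t))$ is stationary and ergodic, with continuous paths. Under its one-time law $\pi$, all entries are independent $\mathcal{CN}(0,1)$ variables. Jakes fading is one example. Another is *Gauss–Markov fading*,

$$dH_k=-\tfrac12H_k\,dt+dB_k,\tag{3}$$

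where the entries of the $B_k$ are independent complex Brownian motions with $\mathbb E|dB|^2=dt$. The unit of time in (3) is thus comparable to the coherence time.

For a process $X$, let $\overline X$ and $\underline X$ be the upper and lower limits of $T^{-1}\int_0^T\mathbb EX\,dt$ as $T\to\infty$. We compare $\overline\Phi$ and $\underline\Phi$ with

$$R_{\rm csi}=\mathbb E\max_Q\Phi,\qquad R_{\rm uni}=\mathbb E\,\Phi(I/m,\dots,I/m).$$

Put $\Lambda=\mathbb E\lambda_{\max}(H_1^\dagger H_1)$, and note that $\Lambda>n$ because $m\ge2$. Then

$$R_{\rm csi}\le n\log\frac K{\sigma^2}+n\log\Big(\frac\Lambda n+\frac{\sigma^2}K\Big),\qquad R_{\rm uni}=n\log\frac K{\sigma^2}+O(1/K).\tag{4}$$

The first bound follows from $\log\det w\le n\log(\operatorname{tr}w/n)$ and Jensen's inequality. The second follows from $n-\operatorname{tr}S\le\log\det w\le\operatorname{tr}w-n$, since the inverse Wishart mean gives $\mathbb E\operatorname{tr}S\le nKm/(Km-n)$ under uniform power. In particular, every policy satisfies

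$$\overline\Phi-R_{\rm uni}\le\overline{\operatorname{tr}w}-n+C/K.\tag{5}$$

Constants $C$ depend only on $m,n,\sigma$ and the geometry. In (5) and in all results specific to Gauss–Markov fading, we assume $K\ge2(n+8)$.

## III. Spectral Geometries and Their Invariant Volume

A *spectral geometry* is given by two smooth functions:

- $\theta:(0,1]\to\mathbb R$, with $\inf\theta'>0$ and $\theta(0^+)=-\infty$;
- an even function $\psi:\mathbb R\to(0,\infty)$, with $\psi(0)=1$ and a finite limit $c=\lim_{s\to\infty}\psi(s)/s$.

They define the kernel

$$\phi(x,x')=\frac{x-x'}{\theta(x)-\theta(x')}\,\psi\big(\theta(x)-\theta(x')\big),\qquad\phi(x,x)=\frac1{\theta'(x)}.$$

In an eigenbasis of $Q\succ0$, with eigenvalues $q_1\ge\dots\ge q_m$, put $\phi_{ab}=\phi(q_a,q_b)$. The squared length of a tangent vector $X$ is $\sum_{a,b}|X_{ab}|^2/\phi_{ab}$, so this is a kernel metric in the sense of [11].

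The kernel is bounded, and it extends continuously to $x>0$, $x'=0$ by $\phi(x,0)=cx$. We call $c$ the *boundary mobility*.

| Geometry | $\phi(x,x')$ | $\theta(x)$ | $\psi(s)$ | $c$ |
|---|---|---|---|---|
| Matrix replicator (RGA-1 of [1]) | $\sqrt{xx'}$ | $\log x$ | $\frac{s/2}{\sinh(s/2)}$ | $0$ |
| Affine-invariant (RGA-2 of [1]) | $xx'$ | $-1/x$ | $1$ | $0$ |
| Exponential learning [2] | $\frac{x-x'}{\log x-\log x'}$ | $\log x$ | $1$ | $0$ |
| Wigner–Yanase | $\frac14(\sqrt x+\sqrt{x'})^2$ | $\log x$ | $\frac s4\coth\frac s4$ | $1/4$ |
| Bures | $\frac12(x+x')$ | $\log x$ | $\frac s2\coth\frac s2$ | $1/2$ |

The case $\psi=1$ gives Hessian metrics of trace functions. The case $\theta=\log$ includes all normalized monotone metrics, for which $c>0$ is the Petz–Sudár condition for extension to pure states [10].

Gradient ascent at *speed* $g>0$, under the trace constraints, is

$$\dot Q_k=g\,\mathcal M_{Q_k}V_k,\qquad(\mathcal M_QV)_{ab}=\phi_{ab}(V-\lambda I)_{ab},\qquad\lambda=\frac{\sum_a\phi_{aa}V_{aa}}{\sum_a\phi_{aa}}.\tag{6}$$

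One may think of $g$ as the number of order-one steps per unit time. Initial profiles are always deterministic and positive definite. The operator $\mathcal M_Q$ is positive semidefinite and uniformly bounded, so

$$\mathcal E_k:=\langle V_k,\mathcal M_{Q_k}V_k\rangle=\sum_{a,b}\phi_{ab}|(V_k-\lambda I)_{ab}|^2\ge C^{-1}\|\mathcal M_{Q_k}V_k\|^2.\tag{7}$$

It is convenient to use the coordinates $Y=\theta(Q)^\circ$, with eigenvalues $y_a$. Let $\psi(\operatorname{ad}_Y)$ multiply the $(a,b)$ entry of a matrix by $\psi(y_a-y_b)$, and put $\psi^*(s)=\max_{[0,s]}\psi$. Let $w_{\rm uni}$ be the value of $w$ under uniform power, and define

$$\Gamma=\frac1K\sum_k\langle V_k,Q_k-I/m\rangle=n-\operatorname{tr}(Sw_{\rm uni}).$$

**Proposition 1.** *The map $Q\mapsto Y$ is a diffeomorphism onto the traceless Hermitian matrices, and (6) becomes*

$$\dot Y_k=g\,\psi(\operatorname{ad}_{Y_k})V_k^\circ .\tag{8}$$

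*Solutions exist for all time and satisfy*

$$\Big|\frac d{dt}\|Y_k\|\Big|\le g\|V_k\|,\qquad\|\dot Y_k\|\le g\,\psi^*(2\|Y_k\|)\,\|V_k\|,\tag{9}$$

$$g\int_0^t\Gamma\,ds\le\frac1K\sum_k\big(\|Y_k(t)\|+\|Y_k(0)\|\big).\tag{10}$$

*Proof:* The inverse map is $Q=\theta^{-1}(Y+\mu I)$, where $\mu$ is the unique number giving trace one. The differential of $\theta(Q)$ multiplies entries by the divided differences of $\theta$, which are positive. This proves the first claim and (8).

Since $\psi(0)=1$, every traceless Hermitian $N$ commuting with $Y_k$ satisfies

$$\langle N,\dot Y_k\rangle=g\langle N,V_k\rangle.\tag{11}$$

Taking $N=Y_k$ gives the first bound in (9), and the second is immediate. Global existence follows because $\|V_k\|\le K\sigma^{-2}\|H_k\|^2$.

Finally, let $\Theta'=\theta$ and $h(Y)=\max_Q\{\langle Y,Q\rangle-\operatorname{tr}\Theta(Q)\}$. The gradient of $h$ on traceless matrices is $Q(Y)-I/m$, so $h$ is 1-Lipschitz. By (11), $\frac d{dt}h(Y_k)=g\langle V_k,Q_k-I/m\rangle$, which gives (10). ∎

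The next result provides the invariant volume.

**Proposition 2.** *Define*

$$\rho(Y)=\exp\sum_{a<b}A(y_a-y_b),\qquad A(s)=2\int_0^s\frac{\psi(\tau)-1}{\tau}\,d\tau .$$

*For every fixed Hermitian $V$, the vector field $\psi(\operatorname{ad}_Y)V^\circ$ preserves $\rho(Y)\,dY$. For fixed $H$, the divergence of the coupled system (8) with respect to $\prod_k\rho(Y_k)\,dY_k$ satisfies*

$$|\operatorname{div}|\le C\,\frac gK\sum_k\|V_k\|^2.\tag{12}$$

*If $c=0$, then $\log\rho(Y)=o(\|Y\|)$ as $\|Y\|\to\infty$.*

*Proof:* The function $A$ is smooth and even, so $\log\rho=\frac12\operatorname{Tr}A(\operatorname{ad}_Y)$ is smooth. By continuity and unitary covariance, we may compute at a diagonal $Y$ with distinct eigenvalues. Write $\Psi=\psi(\operatorname{ad}_Y)$.

Diagonal perturbations of $Y$ leave the diagonal of $\Psi V^\circ$ unchanged. A perturbation of the entry $Y_{ab}$ by $z\in\mathbb C$ equals $[X,Y]$, where $X$ is skew-Hermitian, supported on $(a,b)$ and $(b,a)$, and $X_{ab}=z/(y_b-y_a)$. To first order, it changes the vector field by $[X,\Psi V^\circ]-\Psi[X,V^\circ]$. The $(a,b)$ entry of this matrix is

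$$z\,\big(1-\psi(y_a-y_b)\big)\frac{V_{aa}-V_{bb}}{y_a-y_b}.$$

Each pair $a<b$ contributes two real dimensions. The Euclidean divergence is therefore $-\sum_{a<b}A'(y_a-y_b)(V_{aa}-V_{bb})$, which cancels the derivative of $\log\rho$ along the field.

In the coupled system, only the dependence of $V_k$ on $Q_k$ contributes. Its differential is $X\mapsto-V_kXV_k/K$. By the chain rule and cyclicity of the trace, user $k$ contributes the trace of $X\mapsto-(g/K)\mathcal M_{Q_k}(V_kXV_k)$, which gives (12). The last claim holds because $A'(s)\to2c$. ∎

We also need estimates that are uniform in the speed. Put

$$G=\frac1K\sum_kH_k\dot Q_kH_k^\dagger,\qquad D=\operatorname{tr}(SG)=\frac gK\sum_k\mathcal E_k\ge0 .$$

**Lemma 1.** *Under Gauss–Markov fading, every solution of (6) satisfies*

$$\limsup_{t\to\infty}\mathbb E\|S\|^4\le C,\qquad\overline D\le n,\qquad\overline D\le\overline{n-\operatorname{tr}S}+C/K.$$

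*Proof:* Itô's formula gives

$$dw=\big[G+(1+\sigma^2/K)I-w\big]dt+dM,\qquad dM=\frac1K\sum_k\big(dB_k\,Q_kH_k^\dagger+H_kQ_k\,dB_k^\dagger\big).\tag{13}$$

Let $Z=K^{-1}\sum_kH_kQ_k^2H_k^\dagger\preceq w$. Then $dM\,X\,dM=K^{-1}[\operatorname{tr}(XZ)I+\operatorname{tr}(X)Z]\,dt$, so

$$d\Phi=\Big[D-n+\Big(1+\frac{\sigma^2-\operatorname{tr}(SZ)}K\Big)\operatorname{tr}S\Big]dt+\operatorname{tr}(S\,dM).\tag{14}$$

Here $0\le\operatorname{tr}(SZ)\le n$, and the martingale has quadratic variation rate $2\operatorname{tr}(S^2Z)/K\le2\operatorname{tr}S/K$.

The process $X=(\det S)^8$ is bounded for fixed $K$. By (14) and the arithmetic–geometric mean inequality, its drift is at most

$$8X\Big[n-\Big(1-\frac{n+8}K\Big)\operatorname{tr}S\Big]\le8nX\Big(1-\tfrac12X^{1/(8n)}\Big)\le C-X.$$

Hence $\limsup_t\mathbb EX\le C$. Now $\lambda_{\max}(S)\le(\operatorname{tr}w)^{n-1}\det S$, and every moment of $\operatorname{tr}w$ is bounded uniformly in $K$. The first claim follows from the Cauchy–Schwarz inequality.

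Since $0\le\mathbb E\Phi\le R_{\rm csi}$, averaging (14) gives $\overline{D+(1-n/K)\operatorname{tr}S}\le n$. This yields the other two claims. ∎

## IV. Tracking Analysis

We can now state the zero–one law.

**Theorem 1.** *Consider the flow (6) under Gauss–Markov fading. The available gain satisfies $R_{\rm csi}-R_{\rm uni}\to n\log(\Lambda/n)>0$ as $K\to\infty$.*

*(a) If $c>0$, then $R_{\rm csi}-\underline\Phi\to0$ as $\min\{K,g\}\to\infty$, uniformly in the initial profile.*

*(b) If $c=0$, then for every $g>0$ and Lebesgue-almost every initial profile,*

$$\overline\Phi-R_{\rm uni}\le C\sqrt{(1+g)/K}.\tag{15}$$

*For every initial profile, the left side is at most $C\sqrt{1+g}\,K^{-1/4}$. If $n=1$, it is at most $CK^{-1/4}$ at every speed.*

The speed disappears from (15) when the broadcast is digital. By *feedback of rate $\nu$* we mean the following. Every $\Delta$ time units, the receiver selects a matrix $\hat S$, by any rule, from a finite set $\mathcal S$ of Hermitian matrices, and $\nu=\Delta^{-1}\log|\mathcal S|$. The users still know their own channels exactly, and they run (6) with $V_k=H_k^\dagger\hat SH_k$.

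**Theorem 2.** *Assume Gauss–Markov fading and feedback of rate $\nu$.*

*(a) If $c>0$, the conclusion of Theorem 1(a) holds already for $\mathcal S=\{I\}$, that is, with $\nu=0$.*

*(b) If $c=0$, then for every speed, every feedback rule and almost every initial profile,*

$$\overline\Phi-R_{\rm uni}\le C\sqrt{(1+\nu)/K}.$$

Our last result returns to exact feedback. It requires neither many users nor the Markov property.

**Theorem 3.** *For every $K\ge1$ there is $\delta=\delta(K,m,n,\sigma)>0$ such that $\overline\Phi\le R_{\rm csi}-\delta$ for every spectral geometry with $c=0$, every speed, every initial profile and every fading process of Section II.*

*Remark.* By concavity and symmetry, uniform power is the best fixed profile in this model. Theorem 1(b) therefore shows that, for exponential learning with many users, the no-regret benchmark is also an asymptotic upper bound. Theorem 3 covers the antenna configuration and fading model simulated in [1]. It concerns the long run and does not quantify $\delta$, so it is compatible with a small observed gap.

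### A. Zero Boundary Mobility

*Proof of (15):* Let $f(H,Y)=\sum_k\big(\operatorname{tr}(H_kQ_kH_k^\dagger)-n\big)$. By (5), it suffices to bound $\overline f/K$. Fix $0<\beta\le1/4$, and let $\mathsf m=\pi\otimes\prod_k\rho(Y_k)\,dY_k$. We treat the motions of $H$ and $Y$ separately and then combine them.

*Step 1: Fixed $Y$.* Define

$$(P_\tau\varphi)(H,Y)=\mathbb E_H\Big[e^{\beta\int_0^\tau f(H(s),Y)\,ds}\,\varphi(H(\tau),Y)\Big].$$

Since (3) is reversible, this is a symmetric positive kernel on $L^2(\pi)$ for each $Y$. Let $(q_{ka},u_{ka})$ be the eigenpairs of $Q_k$. Choose $\alpha_{ka}\in[0,\frac12]$ with $\alpha_{ka}-\alpha_{ka}^2=\beta q_{ka}$, so that $\alpha_{ka}\le2\beta q_{ka}$.

The generator $\mathcal L$ of (3) acts on one complex coordinate by $\mathcal Le^{\alpha|z|^2}=\big(\alpha-(\alpha-\alpha^2)|z|^2\big)e^{\alpha|z|^2}$. Hence $\varphi_0=\exp\sum_{k,a}\alpha_{ka}\|H_ku_{ka}\|^2$ satisfies

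$$(\mathcal L+\beta f)\varphi_0=n\sum_{k,a}\alpha_{ka}^2\,\varphi_0\le4n\beta^2K\,\varphi_0 .$$

By Itô's formula and Fatou's lemma, $P_\tau\varphi_0\le e^{4n\beta^2K\tau}\varphi_0$. The Schur test now shows that $P_\tau$ has norm at most $e^{4n\beta^2K\tau}$ on $L^2(\mathsf m)$.

*Step 2: Fixed $H$.* Let $Y(s)$ solve (8) from $Y$ with $H$ held fixed. This flow is complete by (9), so a change of variables shows that

$$(U_\tau\varphi)(H,Y)=e^{\frac12\int_0^\tau\operatorname{div}(H,Y(s))\,ds}\,\varphi(H,Y(\tau))$$

is an isometry of $L^2(\mathsf m)$.

*Step 3: The joint motion.* For $\eta>0$, put $\chi(Y)=\exp(-\eta\sum_k\|Y_k\|)$. Because $c=0$, Proposition 2 gives $\chi\in L^2(\mathsf m)$ for every $\eta>0$. Define

$$F_T(Y)=\mathbb E\Big[\exp\Big(\int_0^T\big(\beta f+\tfrac12\operatorname{div}\big)dt\Big)\chi(Y(T))\Big],$$

where the true flow starts from $Y$ and $H(0)\sim\pi$.

The $\pi$-average of $(U_{T/N}P_{T/N})^N\chi$ is the analogous expectation for the scheme that moves $Y$ and $H$ alternately. For each continuous channel path, this scheme and its weight converge to the true ones as $N\to\infty$. Fatou's lemma therefore gives

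$$\|F_T\|_{L^2(\mathsf m)}\le e^{4n\beta^2KT}\|\chi\|_{L^2(\mathsf m)}.\tag{16}$$

It follows that $\sum_{T\in\mathbb N}T^{-2}e^{-8n\beta^2KT}F_T^2$ is integrable, hence finite almost everywhere. For almost every initial profile, Jensen's inequality then gives, along integer $T$,

$$\beta\int_0^T\mathbb Ef\,dt\le4n\beta^2KT+\frac12\int_0^T\mathbb E|\operatorname{div}|\,dt+\eta\sum_k\mathbb E\|Y_k(T)\|+O(\log T).$$

Integer horizons suffice because $\mathbb E|f|$ is bounded in time. By (9), $\mathbb E\|Y_k(T)\|=O(T)$. By (12) and Lemma 1, $\overline{|\operatorname{div}|}\le Cg$. Letting $T\to\infty$, and then $\eta\to0$ along a sequence, we obtain

$$\frac{\overline f}K\le4n\beta+\frac{Cg}{\beta K}.\tag{17}$$

If $1+g\le K$, take $\beta=\frac14\sqrt{(1+g)/K}$. Otherwise (15) follows from $\mathbb Ef/K\le nm$. ∎

*Proof of Theorem 2(b):* For each deterministic sequence of feedback matrices, the divergence vanishes by Proposition 2, and (16) holds by the same proof. There are at most $|\mathcal S|e^{\nu T}$ such sequences up to time $T$. On every channel path, the weight $e^{\beta\int f}\chi(Y(T))$ of the actual trajectory is at most the sum of the weights of all these sequences. Thus (16) holds with $\operatorname{div}=0$ and an extra factor $|\mathcal S|e^{\nu T}$. This gives (17) with $\nu$ in place of $Cg$, and we conclude as before. ∎

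*Proof of the remaining claims of Theorem 1(b):* We first show that the dissipation $D$ is small at every speed. For $L>0$, put

$$N_k=\frac{Y_k}{\sqrt{L^2+\|Y_k\|^2}},\qquad\Sigma=\frac1K\sum_kH_kN_kH_k^\dagger .$$

By (9), $\|\dot N_k\|\le g\,\omega(L)\|V_k\|$, where $\omega(L)=\sup_{x\ge0}\psi^*(2x)/\sqrt{L^2+x^2}$. Since $c=0$, we have $\omega(L)\to0$ as $L\to\infty$.

The matrices $N_k$ are traceless, so $\Sigma$ has drift $-\Sigma+K^{-1}\sum_kH_k\dot N_kH_k^\dagger$. Its martingale part has mean quadratic variation rate at most $C/K$. Therefore

$$\limsup_{t\to\infty}\big(\mathbb E\|\Sigma\|^2\big)^{1/2}\le CK^{-1/2}+C_{K,g}\,\omega(L).$$

By (11), the derivative of $K^{-1}\sum_k\sqrt{L^2+\|Y_k\|^2}$ is $g\operatorname{tr}(S\Sigma)$. Combining this with (10) and Lemma 1, and letting $L\to\infty$, gives $\overline\Gamma\le CK^{-1/2}$. Since $\mathbb E\|w_{\rm uni}-I\|^2\le C/K$, we also get $\overline{n-\operatorname{tr}S}\le CK^{-1/2}$. Lemma 1 now yields

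$$\overline D\le CK^{-1/2}.\tag{18}$$

Taking traces in (13) and using (7) with the Cauchy–Schwarz inequality,

$$\overline{\operatorname{tr}w}-n\le\overline{\operatorname{tr}G}+C/K\le C\big(g\overline D\big)^{1/2}+C/K.$$

Together with (5), this proves the bound for every initial profile.

If $n=1$, apply Itô's formula and (14) to $\zeta(\log w)$, where $\zeta'(x)=(1-e^{-x})_+$. This function is $C^1$ and piecewise $C^2$, with $0\le\zeta',\zeta''\le1$. We obtain $\overline{(1-S)_+^2}\le\overline D+C/K$. As $w-1\le w(1-S)_+$, the claim follows from (18), the Cauchy–Schwarz inequality and (5). ∎

### B. Positive Boundary Mobility

When $c>0$, a nearly rank-one covariance approximately follows Oja's flow [17], whose only stable beams are the best ones. We must exclude the possibility that the common signal $S$ holds many users at unstable beams.

*Proof of Theorem 1(a):* Take any sequence of instances with $K,g\to\infty$. By (4), it suffices to show, along a subsequence, that

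$$\liminf\big(\underline\Phi-n\log(K/\sigma^2)\big)\ge n\log(\Lambda/n).\tag{19}$$

Applied to the Bures metric, this also proves the stated limit of $R_{\rm csi}-R_{\rm uni}$.

*Step 1: A typical user at a typical time.* For each instance, choose $T\ge1$ so that the mean of $\mathbb E\Phi$ over $[0,T]$ is within $1/K$ of $\underline\Phi$. By Lemma 1, we may also require that the means of $\mathbb ED$ and $\mathbb E\|S\|^4$ over $[0,T+1]$ are at most $C$.

Draw $t_0\in[0,T]$ and a user $k$ uniformly and independently. We drop the index $k$, put $\varepsilon=g^{-1/2}$, and use the local time $s=g(t-t_0)$. Then $dQ/ds=\mathcal M_QV$, and $\mathbb E\,\mathcal E(s)\le C\varepsilon^2$ for $0\le s\le g$. Define

$$\Omega(s)=\frac{w(s)-w(0)}\varepsilon,\qquad\Xi(s)=\frac{V(s)-V(0)}\varepsilon,\qquad J_L=\frac1{\varepsilon^2}\int_0^L\mathcal E\,ds\quad(L\in\mathbb N).$$

Let $B(s)$ be the increment of the user's Brownian motion after $t_0$, divided by $\varepsilon$. It is a standard matrix Brownian motion.

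In (13), the term $G$ contributes $\varepsilon G$ to $d\Omega/ds$. This is bounded in $L^{3/2}$ by (7) and Hölder's inequality. The other terms contribute $O(\varepsilon+K^{-1/2})$ to $\Omega$ in probability, uniformly on compact intervals. Hence $\Omega$ is tight in $C[0,\infty)$.

For $1\le r\le m$, let $P_r$ project onto the top $r$ eigenvectors of $Q$, and put $\xi_r=(I-P_r)VP_r$. Set $\xi_r=0$ if $P_r$ is not unique. We regard $\xi_r(0)/\varepsilon$ as taking values in a one-point compactification. Passing to a subsequence and using Skorokhod's representation, we may assume that

$$H(0),\quad Q(0),\quad S(0),\quad\mathcal E(0),\quad(\xi_r(0)/\varepsilon)_r,\quad\Omega,\quad B,\quad\Xi,\quad(J_L)_L$$

converge almost surely. Write $H_*,Q_*,S_*$ for the first three limits and $V_*=H_*^\dagger S_*H_*$. We have $S_*\succ0$ and $\mathcal E(0)\to0$. Differentiating (2) shows that the limiting paths satisfy

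$$\Xi=B^\dagger S_*H_*+H_*^\dagger S_*B-H_*^\dagger S_*\Omega S_*H_*.\tag{20}$$

In the limit, $\mathbb EJ_L\le CL$ and $\mathbb E\sup_{s\le L}\|\Omega\|\le CL$. By the Borel–Cantelli lemma, $J_L$ and $\Xi$ grow at most polynomially.

*Step 2: Independence.* In the limit, $B$ is independent of the time-zero variables and $\Omega$ jointly. To see this, let $a_l$ be a bounded continuous function of user $l$'s time-zero variables. Let $b_l$ be a bounded continuous, centered function of that user's subsequent Brownian increments. The products $a_lb_l$ are orthogonal, so for bounded $\varphi$,

$$\mathbb E\big[\varphi(S(0),\Omega)\,a_kb_k\big]=\mathbb E\Big[\varphi(S(0),\Omega)\,\frac1K\sum_la_lb_l\Big]=O(K^{-1/2}).$$

The same argument, with $a_l=1$ and $b_l$ a centered function of $H_l(0)$, shows that $H_*$ is independent of $S_*$.

*Step 3: Almost surely, $\langle V_*,Q_*\rangle=\lambda_{\max}(V_*)$.* Fix a sample point and a window $[0,L]$. By (7), $Q(s)\to Q_*$ uniformly on this window. Let $r=\operatorname{rank}Q_*$, $P=P_r$ and $\xi=\xi_r$.

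Because $c>0$, the numbers $\phi_{ab}$ with $a\le r$ are eventually bounded below. Hence (7) gives

$$\|\xi\|^2\le\|(V-\lambda I)P\|^2\le C'\mathcal E,\tag{21}$$

where $C'$ depends on $Q_*$ but not on $L$. Taking $s=0$ shows that the range of $Q_*$ lies in one eigenspace of $V_*$, with eigenvalue $\lambda_*=\langle V_*,Q_*\rangle$.

Suppose that $\kappa:=c\,(\lambda_{\max}(V_*)-\lambda_*)>0$. Choose, measurably in $(V_*,Q_*)$, a unit top eigenvector $e$ of $V_*$ and a unit vector $u$ in the range of $Q_*$. For $a\le r<b$, we have $\phi_{ab}/(q_a-q_b)\to c$. The derivative of the spectral projector is therefore

$$dP/ds=c(\xi+\xi^\dagger)+o(1)\|\xi\|.\tag{22}$$

By (21), $\delta P:=P(s)-P(0)=O(\varepsilon)$. We also have the exact identity

$$\xi(s)-\xi(0)=\varepsilon(I-P(s))\,\Xi(s)P(s)-\delta P\,V(0)P(s)+(I-P(0))V(0)\,\delta P.\tag{23}$$

Its right side is $O(\varepsilon)$. Since $\int_0^L\|\xi\|^2=O(\varepsilon^2)$, it follows that $\xi(0)/\varepsilon$ has a finite limit.

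Put $z=e^\dagger\xi u/\varepsilon$. Insert (22) into (23), and use $P(s)e\to0$ and $P(s)u\to u$. This gives

$$z(s)=z(0)+e^\dagger\Xi(s)u+\kappa\int_0^sz+o(1)$$

uniformly on $[0,L]$. By Gronwall's inequality, $z$ converges locally uniformly on $[0,\infty)$ to the solution of the limiting equation. For this solution,

$$e^{-\kappa L}\int_0^Lz\,ds=\int_0^Le^{-\kappa s}\big(z(0)+e^\dagger\Xi(s)u\big)\,ds .$$

By (21), $|\int_0^Lz|\le\sqrt{C'LJ_L}$ grows polynomially. Letting $L\to\infty$, we find

$$\int_0^\infty e^{-\kappa s}\big(z(0)+e^\dagger\Xi(s)u\big)\,ds=0.\tag{24}$$

Now condition on the time-zero variables and $\Omega$. By (20) and Step 2, the left side of (24) is a constant plus

$$(\hat Be)^\dagger S_*H_*u+(S_*H_*e)^\dagger\hat Bu,\qquad\hat B=\int_0^\infty e^{-\kappa s}B(s)\,ds.$$

Since $e\perp u$, the vectors $\hat Be$ and $\hat Bu$ are independent nondegenerate Gaussians. Moreover $S_*H_*e\ne0$, because $\lambda_{\max}(V_*)>0$. So (24) has conditional probability zero, and $\kappa=0$ almost surely.

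*Step 4: The sum rate.* In every instance, $K^{-1}\sum_l\langle V_l,Q_l\rangle\le\operatorname{tr}(Sw)=n$. Fatou's lemma and Step 3 give $\mathbb E\lambda_{\max}(V_*)\le n$.

The function $X\mapsto\mathbb E\lambda_{\max}(H_*^\dagger XH_*)$ is convex and unitarily invariant. Averaging over unitary conjugations shows that it is at least $\Lambda\operatorname{tr}X/n$. Since $H_*$ and $S_*$ are independent, we get $\mathbb E\operatorname{tr}S_*\le n^2/\Lambda$. Finally, $S(0)$ is uniformly integrable and

$$\mathbb E\log\det w(0)\ge-n\log\big(\mathbb E\operatorname{tr}S(0)/n\big).$$

This proves (19). ∎

*Proof of Theorem 2(a):* With $\hat S=I$, we have $(g/K)\sum_k\mathcal E_k=\operatorname{tr}G\ge0$. Equation (13) gives $\overline{\operatorname{tr}G}\le C$, and also $\mathbb E\operatorname{tr}w\ge n$ at all times. Steps 1–3 therefore apply with $S$ replaced by $I$ and $\Omega$ omitted. They show that $\mathbb E\operatorname{tr}w\to\Lambda$ at the random time $t_0$.

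Given $t_0$, the users are independent, and $Q_k$ depends only on the path of $H_k^\dagger H_k$. By left unitary invariance, $\mathbb E[w\mid t_0]$ is a multiple of $I$. This multiple lies in $[1,\Lambda/n+\sigma^2/K]$, so it tends to $\Lambda/n$ in probability.

The conditional variance of $w$ is $O(1/K)$. Hence $w\to(\Lambda/n)I$ in probability, and $w\succeq I/2$ outside an event of probability $O(1/K)$. Since $w\succeq\sigma^2I/K$ always, (19) follows. ∎

### C. A Fixed Number of Users

The proof of Theorem 3 shows that close tracking would make some $Y_k$ grow linearly. When $c=0$, this locks a user out of a transmit direction for long periods.

*Proof of Theorem 3:* Let $\ell(H,Q)=\max\Phi(H,\cdot)-\Phi(H,Q)$ be the instantaneous loss. We first define three constants that depend only on $K,m,n,\sigma$.

By strict concavity of $\log\det$, the optimal $w$ is unique and continuous in $H$. So is the corresponding value $\Gamma^*(H)$ of $\Gamma$. Optimality gives $\Gamma^*\ge0$, and the inequality is strict when one channel has rank one and the others vanish. Hence $\gamma_0=\mathbb E\Gamma^*>0$.

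Next, $|\Gamma|$ is bounded by a quadratic function of $\|H\|$. By compactness, there is $\delta_0>0$ such that every random pair $(H,Q)$ with $H\sim\pi$ satisfies

$$\mathbb E\ell\le\delta_0\quad\Longrightarrow\quad\mathbb E|\Gamma-\Gamma^*|\le\gamma_0/16.\tag{25}$$

For a unit vector $v$, let $\ell_{k,v}(H)$ be the least loss among profiles with $Q_kv=0$. This function is continuous in $(H,v)$. It is positive when $H_k$ has rank one with right singular vector $v$ and the other channels vanish. By symmetry, $\gamma_1=\mathbb E\ell_{k,v}>0$ does not depend on $(k,v)$. Compressing $Q_k$ to $v^\perp$ and restoring its trace shows that

$$\ell(H,Q)\ge\ell_{k,v}(H)-C\|H\|^2\sqrt{v^\dagger Q_kv}.\tag{26}$$

Set $\delta=\min\{\delta_0,\gamma_1/7\}$. Suppose that the mean of $\mathbb E\ell$ over $[0,T]$ is at most $\delta$ for arbitrarily large $T$. By (25), Markov's inequality and the ergodic theorem, for large such $T$ the event

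$$\mathcal A_T=\Big\{\int_0^T|\Gamma-\Gamma^*|\,dt\le\frac{\gamma_0T}4,\quad\int_0^{T/2}\Gamma^*dt\ge\frac{3\gamma_0T}8\Big\}$$

has probability at least $1/2$. On this event, (10) gives

$$\max_k\|Y_k(t)\|\ge g\gamma_0T/8-O(1)\qquad\text{for all }t\in[T/2,T].\tag{27}$$

The family $\ell_{k,v}$ is continuous, dominated and compactly parametrized. The ergodic theorem and a finite covering argument thus give an $L$ such that

$$\mathbb E\Big|\min_{k,v}\frac1L\int_t^{t+L}\ell_{k,v}(H(s))\,ds-\gamma_1\Big|\le\frac{\gamma_1}{12}\qquad\text{for all }t.\tag{28}$$

Consider a window $[t,t+L]\subset[T/2,T]$. On $\mathcal A_T$, let $k$ attain the maximum in (27), let $x=\|Y_k(t)\|$, and let $v$ be a unit bottom eigenvector of $Y_k(t)$. The integral $g\int_t^{t+L}\|V_k\|$ is bounded by a random variable whose law does not depend on $t$ or $T$. Since $c=0$, (9) gives $\|Y_k(s)-Y_k(t)\|=o(x)$ throughout the window. This estimate and those below hold in probability as $T\to\infty$, uniformly in $t$.

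The extreme eigenvalues of the traceless matrix $Y_k(t)$ satisfy $y_1\ge x/m$ and $y_m\le-x/m$. So the component of $v$ in the nonnegative eigenspace of $Y_k(s)$ is $o(1)$. On the negative eigenspace, $\theta(q_a)\le\theta(1)-x/m+o(x)$, so $q_a\to0$. Hence $v^\dagger Q_k(s)v\to0$ throughout the window.

By (26), (28) and $\ell\ge0$, the mean of $\mathbb E\ell$ over the window is at least $\gamma_1/2-\gamma_1/12-o(1)\ge\gamma_1/3$. Summing over disjoint windows, its mean over $[0,T]$ is at least $\gamma_1/6-o(1)>\delta$. This is a contradiction. ∎

## V. Conclusions and Future Directions

For many equal-power users under Gauss–Markov Rayleigh fading, the choice among spectral geometries comes down to the sign of $c$. The matrix replicator dynamics, exponential learning and the Bures flow

$$\dot Q_k=g\big[\tfrac12(Q_kV_k+V_kQ_k)-\operatorname{tr}(Q_kV_k)\,Q_k\big]$$

share the same equation for the eigenvalues. Yet at large fixed speeds, the first two retain none of the beamforming gain in the many-user limit, while the third retains nearly all of it. The difference lies entirely in how they move eigenvectors.

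Our results concern continuous-time gradient flows. Discounting, mixing and discretization can contract volume, and they are not covered. Two questions also remain open for the flows themselves. The first is whether the vanishing gain of Theorem 1(b) holds at all speeds when $n\ge2$ and the feedback is exact. The second is whether the full zero–one law extends to band-limited fading such as Jakes' model, for which we have proved only Theorem 3.
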